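# THE RANDOM PARITY NET WITH MALFUNCTIONING ORGANS: SHARP THRESHOLDS FOR LOSSLESSNESS AND INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

This paper extends the theorem of Horibe [1] to nets in which every organ may malfunction. For nets of equal width and subexponential depth, and under the assumptions of section 2, it finds sharp thresholds for the recovery of patterns and for the independence of the outputs.

## 1. Review of the problem and of earlier work.

Horibe's net consists of layers of randomly connected organs, each computing the parity of $s=2r+1\ge3$ signals. His theorem asserts that a large net is one-to-one on the pattern space, and that any fixed number of its outputs become independent given a category. The organs are assumed perfect. In [1, section 10] he raises the problem of keeping the net lossless when they are not.

Let the net have width $N$ and depth $L$, with $\log\log N\ll L\le e^{o(N)}$, and let each organ err with probability $\varepsilon$. We show that the decisive quantity is
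$$\eta=\lim \sigma L\,h(\varepsilon),$$
where $h$ is the binary entropy in bits and $\sigma$ is the positive root of $\sigma=1-e^{-s\sigma}$. For $0<\eta<\infty$ the following holds, with explicit constants $C,T>0$.

(A) A suitably spread space of $2^{RN}$ patterns is transmitted without loss if $R+\eta<C$. No space of that size is, if $R>0$ and $R+\eta>C$.

(B) If $\eta>C$, not even two patterns can be distinguished.

(C) Given the pattern, $\tau N$ preassigned outputs are jointly close in total variation to independent fair bits if $\tau<\min(\eta,T)$, and far from them if $\tau>\min(\eta,T)$.

The precise theorem is at the end of section 9.

With perfect organs and designed connections, hashing is possible in linear size [2]. With noise, the bound of Evans and Schulman [3] applies to all nets, but forces loss only when $s(1-2\varepsilon)^2<1$. The closest work is that of Makur, Mossel and Polyanskiy [4]. They use the same random connections, and find the constant noise level up to which majority or AND–OR organs preserve one bit. A single noisy parity layer is treated in [5]. For random quantum circuits, Nelson, Rajakumar and Gullans [6] found numerically a transition at depth of order $1/\varepsilon$, and proved an upper bound of that order. Statement (B) is a cutoff at an entropic time, in the sense of [7]. I know of no earlier sharp threshold for deep noisy parity nets. Borrowed methods are credited where they are used.

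## 2. Assumptions on the net and on the pattern space.

Fix an odd $s\ge3$. Layer $0$ has $n$ input points, layers $1,\dots,L-1$ have $N$ organs each, and layer $L$ has $M\le N$ organs. Taking $M<N$ amounts to reading only $M$ preassigned outputs. Every input line of an organ is connected independently and uniformly to the preceding layer. Thus layer $\lambda$ is a random matrix $A_\lambda$ over $\mathbb F_2$. Put $A_{a,b}=A_b\cdots A_{a+1}$.

We identify binary vectors with sets and write $|v|$ for the weight. A *configuration* $e=(e_1,\dots,e_L)$ is a set of organs. The *course* $D(d,e)$ of an input $d$ is
$$D_0=d,\qquad D_\lambda=A_\lambda D_{\lambda-1}+e_\lambda .$$
It is linear in $(d,e)$.

The configuration $Z$ of faults contains each organ with probability $\varepsilon\le1/2$, independently of the other organs and of the wiring. The output for a pattern $f$ is
$$Y=D_L(f,Z)=A_{0,L}f+\nu,\qquad \nu=D_L(0,Z).$$
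Denote by $P_f$ the law of $Y$ given the wiring, and by $\|\cdot\|$ the total variation distance. All limits are for $N\to\infty$, and "w.h.p." means with probability tending to 1.

ASSUMPTION 1. *$L/\log\log N\to\infty$, $\log L=o(N)$, and $M/N\to\tau\in(0,1]$.*

ASSUMPTION 2. *$\sigma L\,h(\varepsilon)\to\eta\in(0,\infty)$.*

These are in force throughout. Put $w=\varepsilon NL$. Since $\log(1/\varepsilon)\sim\log L$, we have
$$w\to\infty,\qquad w=o(N),\qquad w\log_2(1/\varepsilon)\sim\eta N/\sigma .$$
Hence $|Z|\le2w$ w.h.p., and for fixed $a>0$
$$\#\{e:|e|\le aw\}\le2^{(a\eta/\sigma+o(1))N}.\tag{1}$$

The next assumption is used only for the recovery of patterns.

ASSUMPTION 3. *The pattern space $F\subset\mathbb F_2^n$ does not depend on the wiring, $N^{-1}\log_2|F|\to R$, and one of the following holds.*

(a) *$R=0$, and $b_0n\le|f+f'|\le(1-b_0)n$ for all distinct $f,f'\in F$, with a constant $b_0>0$.*

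(b) *$n=N$, and independent uniform $f,f'\in F$ satisfy $\mathbb P(|f+f'|=j)\le2^{o(N)}\binom Nj2^{-N}$, uniformly in $j\ge1$.*

For fixed $n$, (a) only excludes complementary patterns. By Markov's inequality, (b) holds for almost all spaces of a given size. This remains true if all patterns must have weight $n/2$, as in [1].

Some such condition is needed. If $n=N$, two given input points are both unconnected with probability tending to $e^{-2s}$, and patterns differing only there are then confounded.

## 3. Rank of a few consecutive layers.

We first define the constants and identify $C$ as a rank. For $u,v\in[0,1]$ put
$$H(u)=1-(1-u)^s,\qquad K(v,u)=v\ln(v/u)-v+u,$$
with $K(0,u)=u$ and $K(v,0)=\infty$ for $v>0$. Define
$$G_0(v)=K(v,1),\qquad G_{m+1}(v)=\inf_u\{G_m(u)+K(v,H(u))\}.$$
Since $G_0(1)=0$, the functions $G_m$ decrease to a limit $G$. Put
$$C(t)=\inf_v\{G(v)+tH(v)\},\qquad T=\inf_{v<1}\frac{G(v)}{(1-v)^s},\qquad C=C(\tau).\tag{2}$$
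Then $T\le1$, the function $C(t)$ is nondecreasing, and $C(t)\le t$ with equality exactly for $t\le T$.

These constants are positive. Indeed $G_m(v)$ is the infimum of $\sum_jK(u_j,H(u_{j-1}))$ over sequences with $u_{-1}=1$ and $u_m=v$. Let $v<1$ and $a=\max(v,1/2)$. At the first $j$ with $u_j\le a$ we have $H(u_{j-1})-u_j\ge H(a)-a\ge\frac38(1-v)$. As $K(v,u)\ge(u-v)^2/2$, this gives $T\ge9/128$.

The computation below is auxiliary. It combines pinning, used for the rank of one sparse matrix in [8], with adaptive interpolation [9]; compare [10] for dense layers.

Let $B$ be a product of $m$ square layers, the identity if $m=0$. Take a Poisson$(tN)$ number of random parity forms in $s$ coordinates, and a Poisson$(xN)$ number of random single coordinates, called *pins*. Let $N\Psi(t,x)$ be the expected rank of all these forms on the image of $B$. Let $W$ be their common kernel in that image, and let $u$ be the fraction of coordinates not vanishing on $W$.

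A new form raises the rank exactly when it does not vanish on $W$. Hence
$$\bar u:=\partial_x\Psi=\mathbb Eu,$$
which is nonincreasing in $x$. Likewise $\partial_t\Psi$ is the probability that a new parity form does not vanish on $W$. This is at most $\mathbb EH(u)\le H(\bar u)$.

Suppose the new form vanishes on $W$ although one of its coordinates does not. Pinning the other $s-1$ coordinates then makes that one vanish. This event therefore has probability at most $s$ times the expected decrease of $u$ under $s-1$ further pins. That decrease is $O((xN)^{-1/2})$, since shifting a Poisson$(xN)$ law by $s-1$ changes it by this much in total variation.

Now let the pins arrive as a Poisson process in $x$, and fix $\xi>0$. Then $u(x)$ is at least the average $\xi^{-2}\int_x^{x+\xi^2}u$, whose mean is at least $\bar u(t,x+\xi^2)$. This average is concentrated, for two reasons. The rank minus $N\int u$ is a martingale with variance $O(N)$. The rank itself has variance $O(N)$ by the Efron–Stein inequality, since changing one row of any factor changes it by at most 1. Therefore
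$$H(\bar u(t,x+\xi^2))-o(1)\le\partial_t\Psi(t,x)\le H(\bar u(t,x)),\tag{3}$$
where the $o(1)$ is uniform for $t\le1$ and $x$ in compact subsets of $(0,\infty)$.

We prove by induction on $m$ that, for $x\ge0$ and $t_1\in[0,1]$,
$$\Psi(0,x)\to\inf_v\{G_m(v)+xv\},\qquad \Psi(t_1,0)\to\inf_v\{G_m(v)+t_1H(v)\}.\tag{4}$$
We use the identity $u(1-e^{-x})=\min_v\{K(v,u)+xv\}$. The pins select $(1-e^{-x})N+o(N)$ distinct coordinates. So the identity gives the first limit for $m=0$, and it derives the first limit for $m+1$ from the second for $m$. It remains to derive the second limit from the first. The first is locally uniform, because $\Psi$ is 1-Lipschitz in $x$.

For the upper bound, fix $v$ and move along $x=(t_1-t)H'(v)$. By (3) and the concavity of $H$, the derivative of $\Psi$ along this line is at most $H(v)-vH'(v)$. Hence
$$\Psi(t_1,0)\le\Psi(0,t_1H'(v))+t_1H(v)-t_1vH'(v)\le G_m(v)+t_1H(v)+o(1).$$

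For the lower bound, solve $x'=-H'(\bar u(t,x))$ backwards from $x(t_1)=x_0\in[\xi,2\xi]$. The solution stays in $[\xi,2\xi+s]$. Also $\partial x(t)/\partial x_0\ge1$, because $H'(\bar u)$ is nondecreasing in $x$. So for each $t$ the average over $x_0$ of $\bar u(t,x(t))-\bar u(t,x(t)+\xi^2)$ is at most
$$\xi^{-1}\int_0^\infty[\bar u(t,x)-\bar u(t,x+\xi^2)]\,dx\le\xi .$$
We have $x(0)\ge\int_0^{t_1}H'(\bar u)\,dt$. Thus (3) gives, for some $x_0$,
$$\Psi(t_1,x_0)\ge\inf_v\Big\{G_m(v)+\int_0^{t_1}[H(\bar u)+(v-\bar u)H'(\bar u)]\,dt\Big\}-s\xi-o(1).$$
The integrand is at least $H(v)$, and $\Psi(t_1,0)\ge\Psi(t_1,x_0)-2\xi$. Letting $\xi\to0$ proves (4). With the bounded differences inequality we obtain

LEMMA 1. *Fix $m\ge0$, $t\in(0,1]$ and $\gamma>0$. Consider $m$ square layers followed by a layer of $tN+o(N)$ organs. Except with probability exponentially small in $N$, the rank of their product, divided by $N$, is within $\gamma$ of $\inf_v\{G_m(v)+tH(v)\}$. These numbers decrease to $C(t)$ as $m\to\infty$.*

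## 4. Changes of the bias along the net.

We next bound the probability that a course ends at zero.

The *bias* $\beta(v)$ is the fraction of zeros of $v$ minus the fraction of ones. For fixed $v$, the coordinates of $A_\lambda v$ are independent with expected bias $\beta(v)^s$. If layer $\lambda$ has $N_\lambda$ organs, this and Hoeffding's inequality give
$$\mathbb P(A_\lambda v=y)\le2^{-N_\lambda}e^{N|\beta(v)|^3},\qquad \mathbb P\big(|\beta(A_\lambda v)-\beta(v)^s|>x\big)\le2e^{-N_\lambda x^2/2}.\tag{5}$$

Let $0<\delta\le1/40$. Call $v$ *$\delta$-balanced* if $|\beta(v)|\le\delta$, *$\delta$-extreme* if $|\beta(v)|\ge1-\delta$, and *$\delta$-intermediate* otherwise. A layer of organs has at most $2\cdot2^{h(\delta/2)N}$ extreme vectors.

Call $e$ *$\delta$-sparse* if $|e_\lambda|\le\delta M/8$ for all $\lambda$. Call step $\lambda$ of a course *$\delta$-regular* if $|\beta(A_\lambda D_{\lambda-1})-\beta(D_{\lambda-1})^s|\le\delta/4$. Given the past, a step is irregular with probability at most $2e^{-\delta^2M/32}$.

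Since $x-x^s\ge3\delta/4$ on $[\delta,1-\delta]$, we have:

(P) *If $e$ is sparse, a regular step from an intermediate vector lowers $|\beta|$ by at least $\delta/4$.*

So there cannot be $k(\delta)=\lceil4/\delta\rceil$ such steps in succession. A long intermediate stretch therefore contains an irregular step in every block of $k(\delta)$ steps. Taking enough blocks, we find a constant $m(\delta)$ such that, for large $N$:

(Q) *For given $D_a$ and given sparse $e$, the vectors $D_a,\dots,D_{a+m(\delta)}$ are all intermediate with probability at most $8^{-N}$.*

Let $\mathcal G$ be the event that $\operatorname{rank}A_{a,b}\ge(C-\delta)N$ whenever $1\le a\le b\le L$ and $b-a\le m(\delta)$. If $n=N$, include $a=0$ as well. By Lemma 1 and $\log L=o(N)$, this event holds w.h.p. It is invariant under permutations of the input points.

Fix $d$ and a sparse $e$. Suppose that the course is balanced at some layer and that $D_L=0$. Let $a-1$ be the last balanced layer, and let $b\ge a$ be the first extreme layer after it. By (Q), the case $b-a>m(\delta)$ has probability at most $L8^{-N}$.

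For the other case, fix $a$ and $b$, and condition on $A_{a+1},\dots,A_b$ with $\operatorname{rank}A_{a,b}\ge(C-\delta)N$. Now $D_b$ is an affine function of $D_a$. At most $2\cdot2^{h(\delta/2)N}2^{N_a-(C-\delta)N}$ values of $D_a$ make it extreme. By (5), each has probability at most $2^{-N_a}e^{\delta^3N}$ given a balanced $D_{a-1}$. Summing over $a$ and $b$ costs a factor $2^{o(N)}$.

If $n=N$ and $d$ is uniform, the same argument with $a=0$ covers the courses which are never balanced. Thus we have

LEMMA 2. *Let $\gamma>0$ and let $\delta$ be small enough. For large $N$, every $d$ and every $\delta$-sparse $e$,*
$$\mathbb P(\mathcal G,\ D_L=0,\ \text{some }D_\lambda\text{ is }\delta\text{-balanced})\le2^{-(C-\gamma)N}.$$
*If $n=N$ and $d$ is uniform, then $\mathbb P(\mathcal G,\ D_L=0)\le2^{-(C-\gamma)N}$.*

## 5. Recovery of the input pattern.

We shall twice use the standard local law of large numbers for sparse random graphs. Away from the ends of the net, the neighbourhood of bounded radius of an organ converges in law to a random tree. In this tree the descendants of the root form a Galton–Watson process with Poisson$(s)$ offspring. Two distinct organs of a layer have asymptotically independent neighbourhoods.

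By Chebyshev's inequality, the fraction of organs of a layer having a given local property converges in $L^1$ to its probability on the tree. All layers away from the ends have the same law, so this also holds for the fraction in the whole net. The organs may carry independent marks.

The Galton–Watson process survives $q$ generations with a probability decreasing to $\sigma$ as $q\to\infty$. A fault in a layer $\lambda\le L-q$ has no effect on $Y$ if its organ has no descendant $q$ layers later. Given the wiring, the number of the other faults is binomial. Hence, for every $\gamma\in(0,1)$, w.h.p.
$$\nu=D_L(0,z)\quad\text{for some }z\text{ with }|z|\le(\sigma+\gamma)w.\tag{6}$$

Our rule accepts $f'\in F$ if $Y=D_L(f',z)$ for some $z$ with $|z|\le(\sigma+\gamma)w$. By (6) the true pattern $f$ is accepted w.h.p. If $f'\ne f$ is accepted, then
$$D_L(f+f',Z+z)=0.$$
Suppose $R+\eta<C$, and choose $\gamma$ with $R+\eta+\gamma\eta/\sigma<C-\gamma$. Condition on $Z$, with $|Z|\le2w$. Then $e=Z+z$ has weight at most $4w=o(N)$, so it is sparse.

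Under Assumption 3(b), note that $\mathbb P(\mathcal G,\ D_L(d,e)=0)$ depends on $d$ only through $|d|$. By (1) and the second part of Lemma 2, the expected number of wrong acceptances on $\mathcal G$ is at most
$$2^{(R+\eta+\gamma\eta/\sigma-C+\gamma+o(1))N}\to0.$$

Under Assumption 3(a), take $\delta<2b_0$, so that no difference $d=f+f'$ is extreme. There are $2^{o(N)}$ choices of $d$ and of $e_1,\dots,e_{k(\delta)}$. So w.h.p. the first $k(\delta)$ steps are regular for all of them, and by (P) all these courses become balanced. We then sum the first part of Lemma 2 over all $d$ and $z$. This gives

LEMMA 3. *Under Assumption 3, if $R+\eta<C$, a uniformly chosen $f\in F$ is recovered from $Y$ and the wiring w.h.p. In case (a), w.h.p. the rule succeeds for all $f\in F$ simultaneously.*

## 6. Faults which leave no trace.

To show that the factor $\sigma$ is exact, we must prove that cancellations among faults cause no further loss of entropy to first order. We reduce this to linear algebra on a random set of organs. The idea of comparing bit flips with random subsets of coordinates is familiar from [11].

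Fix $\gamma\in(0,\sigma/2)$ and $\delta\le1/40$. Mark each organ independently with a small constant probability $\alpha$, and let $E$ be the marked set. W.h.p. every layer has at most $2\alpha N$ marks, and $|E|\sim\alpha NL$.

In this section all courses are $D(0,e)$ with $e\subset E$. Call $e$ *quiet* if its course ends at $0$ and is never $\delta$-balanced.

*The quiet configurations form a linear space.* Choose $\rho\le\delta$ with $h(\rho/2)<\tau\delta^2/100$, and put $\ell=m(\rho)+k(\delta)+1$. Take $\alpha$ so small that $2\alpha\ell<\tau\delta^2/100$ and every $e\subset E$ is $\rho$-sparse. Then w.h.p. the following hold for all $e\subset E$.

(i) The course is never $\rho$-intermediate at $m(\rho)+1$ consecutive layers.

(ii) The $\ell$ steps following any $\rho$-extreme layer, as far as they exist, are $\delta$-regular.

For (i), apply (Q) to $L$ starting layers, $2^N$ starting vectors and $2^{2\alpha\ell N}$ choices of $e$ on the layers concerned. For (ii), the union bound is
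$$4L\ell\,2^{(h(\rho/2)+2\alpha\ell)N}e^{-\delta^2M/32}\to0.$$

Suppose that a quiet course has a first layer $b$ with $\beta(D_b)<0.9$. By (i), it is $\rho$-extreme at one of the preceding $m(\rho)+1$ layers. By (ii), those of the steps $b,\dots,b+k(\delta)$ which exist are $\delta$-regular. In particular $-\delta/2\le\beta(D_b)<0.9$. By (P), the course now either becomes $\delta$-balanced or reaches layer $L$ without being $\delta$-extreme. Both are impossible for a quiet course.

Hence every quiet course has bias at least $0.9$ throughout. The sum of two has bias at least $0.8$ and ends at $0$, so it is quiet. Denote this linear space of configurations by $\mathcal K$.

*The quiet courses have small joint support.* Let $A$ be a square layer and let $|v|=pN$ with $p\le1/20$. A coordinate of $Av$ equals 1 with probability $(1-(1-2p)^s)/2\ge2.7p$. So $\mathbb Ee^{-|Av|}\le e^{-3|v|/2}$. It follows that, for fixed $e$ and $\lambda\le L-1$,
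$$S_\lambda=\exp\Big(-|D_\lambda|+\tfrac12\sum_{j<\lambda}|D_j|-\sum_{j\le\lambda}|e_j|\Big)\,\mathbf 1\{|D_j|\le N/20\text{ for all }j<\lambda\}$$
is a supermartingale with $S_0=1$.

A quiet course of total weight above $4|E|$ would have $S_{L-1}\ge e^{|E|-N}$. By Markov's inequality, the probability that some $e\subset E$ has so large a value of $S_{L-1}$ is at most $2^{|E|}e^{N-|E|}\to0$. So w.h.p. all quiet courses have total weight at most $4|E|$.

Let $\Gamma$ be the union of their supports. Each point of $\Gamma$ lies in exactly half of these courses. Therefore $|\Gamma|\le8|E|\le16\alpha NL$.

*The dimension of $\mathcal K$.* Fix an integer $q>32/\gamma$. Some residue class of layers modulo $q$ contains at most $\gamma\alpha NL/2$ points of $\Gamma$. Call its layers *cuts*. The subspace $\mathcal K_0\subset\mathcal K$ whose courses vanish on all cuts has codimension at most $\gamma\alpha NL/2$.

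Call a marked organ $v$ in a layer $2q<\lambda<L-2q$ *isolated* if

- its descendants within $q$ steps form a tree reaching layer $\lambda+q$, and
- no other marked organ has a directed path of length between $0$ and $q$ to this tree.

This is a local property. Every organ has a bounded number of ancestors within $q$ steps. So, as $\alpha\to0$, the limiting probability that a marked organ is isolated tends to the probability of surviving $q$ generations, which is at least $\sigma$. For small $\alpha$ there are thus w.h.p. at least $(\sigma-\gamma/2)\alpha NL$ isolated organs.

Let $e\in\mathcal K_0$, let $v$ be isolated, and let $a<\lambda\le a+q$ with $a$ a cut. Take a point $y$ of the tree of $v$ in layer $a+q$. Since $D_a=0$, the value of the course at $y$ is the parity of the number of paths to $y$ from points of $e$ in layers after $a$. By isolation this is $e_v$. Since $D_{a+q}=0$, we get $e_v=0$.

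Therefore $\dim\mathcal K\le|E|-(\sigma-\gamma)\alpha NL$. Delete from $E$ a set of $\dim\mathcal K$ coordinates onto which $\mathcal K$ projects injectively. We obtain

LEMMA 4. *For given $\gamma,\delta$ and small enough $\alpha$, w.h.p. there is a set $E'\subset E$ of size $\lfloor(\sigma-\gamma)\alpha NL\rfloor$, determined by $E$ and the wiring, which contains no nonzero quiet configuration.*

## 7. Entropy of the output noise.

Let $p$ be the law of $\nu$ given the wiring, and put $\kappa=\min(\eta,C)$. We show that typically $p(\nu)=2^{-\kappa N+o(N)}$.

Let $\mathcal Y$ be the set of outputs obtainable from an arbitrary vector at layer $L-m$ with at most $2w$ later faults. These faults have $2^{o(N)}$ configurations. So by Lemma 1, for given $\gamma$ and a suitable constant $m$, w.h.p.
$$|\mathcal Y|\le2^{(C+\gamma)N}.\tag{7}$$
If $|Z|\le2w$, then $Y\in\mathcal Y$ for every input. By (1), (6) and (7), w.h.p. $\nu$ lies in a set of size $2^{(\kappa+O(\gamma))N}$ determined by the wiring. Hence $p(\nu)\ge2^{-(\kappa+O(\gamma))N}$ w.h.p.

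For the opposite bound, take $\delta$ from Lemma 2 and $\alpha$ from Lemma 4. Generate $Z$ by first choosing $E$ and then making each marked organ faulty with probability $\varepsilon/\alpha$.

Call $z\subset E'$ *typical* if $(\sigma-2\gamma)w\le|z|\le\sigma w$. W.h.p. $Z\cap E'$ is typical. Given the wiring, $E$ and $Z\setminus E'$, each typical value has probability at most
$$(\varepsilon/\alpha)^{(\sigma-2\gamma)w}=2^{-(\eta-2\gamma\eta/\sigma+o(1))N}.\tag{8}$$

Suppose that another typical $z$ gives the same output as $Z\cap E'$. By Lemma 4, the course of $(Z\cap E')+z$ is balanced somewhere, and it ends at $0$.

To bound the number of such $z$, condition on $Z$ with $|Z|\le2w$. Count all pairs $(z',z)$ with $z'\subset Z$ and $|z|\le\sigma w$ for which the course of $z'+z$ has these two properties. The range of pairs does not depend on the wiring. By (1) and Lemma 2, the expected count on $\mathcal G$ is at most $2^{2w}2^{(\eta-C+\gamma+o(1))N}$. So w.h.p. the count is at most $2^{(\eta-C+2\gamma)N}$.

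Discard the exceptional events. Under the conditioning used in (8), each output then has probability at most (8) times $1+2^{(\eta-C+2\gamma)N}$. This product is at most $\Delta=2^{-(\kappa-O(\gamma))N}$.

Averaging over $E$ and $Z\setminus E'$, we see that $p$ dominates a measure with atoms at most $\Delta$ and expected missing mass $o(1)$. The set $\{y:p(y)>2\Delta\}$ has $p$-mass at most twice the missing mass. Since $\gamma$ is arbitrary, we have

LEMMA 5. *In probability, $-N^{-1}\log_2p(\nu)\to\min(\eta,C)$.*

The lemma also applies to any $\theta L+o(L)$ consecutive layers, with $\theta>0$. One replaces $\eta$ by $\theta\eta$, and replaces $C$ by $C(1)$ if the last of these layers has $N$ organs.

## 8. Loss of the input.

Lemma 5 has an error $2^{o(N)}$, which is too large for conclusions in total variation. We remove it by comparing two independent runs of the same net.

First we record an estimate. Let $t\ge0$ be a random variable with $\mathbb P(t>x)\le2Je^{-Nx^2/2}$ for all $x$, where $J\le N$. Splitting at $t=N^{-2/5}$, and using $8t^3\le t^2/4$ for $t\le1/32$, we get
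$$\mathbb E[e^{8Nt^3};\,t\le1/32]\le e^{8N^{-1/5}}+4Je^{-N^{1/5}/4}=1+o(1).\tag{9}$$

Let $b\le L-1$ with $b/L\to\theta>0$. Let $\mu$ be the law of $V=D_b(0,Z)$ given the wiring. Put $a=\lfloor b/2\rfloor$ and $\kappa_0=\frac12\min(\theta\eta/2,C(1))$. Let $\mu_1\le\mu$ be the law of $V$ restricted to the event that $D_a(0,Z)$ takes a value whose probability, given the wiring, is at most $2^{-\kappa_0N}$. By Lemma 5, the mass of $\mu_1$ tends to 1 in probability.

Let $Z'$ be an independent copy of $Z$, and put $v_\lambda=D_\lambda(0,Z+Z')$. Choose $\delta\le1/40$ with $h(\delta/2)<\kappa_0$. The probability that both runs satisfy the restriction and $v_a$ is $\delta$-extreme is at most $2\cdot2^{(h(\delta/2)-\kappa_0)N}$.

Now average over the later wiring and faults. Given the past, the coordinates of $v_\lambda$ are independent with expected bias $(1-2\varepsilon)^2\beta(v_{\lambda-1})^s$. Let $t_\lambda$ be the absolute deviation of $\beta(v_\lambda)$ from this value. Except with probability $2Le^{-\delta^2N/32}$, we have $t_\lambda\le\delta/4$ for all $a<\lambda<b$. If moreover $v_a$ is not extreme, then, as in (P), $v_\lambda$ is balanced for $a+k(\delta)\le\lambda<b$.

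Put $J=\lceil\log_2\log_2N\rceil$, which is $o(L)$, and let $t=\max_{b-J\le\lambda<b}t_\lambda$. On the event just described, for these $\lambda$,
$$|\beta(v_\lambda)|\le|\beta(v_{\lambda-1})|^3+t\le\max\big(2t,\ \beta(v_{\lambda-1})^2\big).$$
So $|\beta(v_{b-1})|\le\max(2t,1/N)$. By (5) and (9), the probability that this event occurs and $v_b=y$ is at most $(1+o(1))2^{-N}$, uniformly in $y$. This proves

LEMMA 6. *There are $c>0$ and a measure $\mu_1\le\mu$, depending only on the first $b$ layers and of mass tending to 1 in probability, such that, uniformly over functions $g\ge0$ on $\mathbb F_2^N$,*
$$\mathbb E\sum_{v,v'}\mu_1(v)\mu_1(v')g(v+v')\le(1+o(1))\,2^{-N}\sum_dg(d)+e^{-cN}\max g .$$

Now let $\eta>C$. We use the early faults as a random code for the rest of the net, as in channel resolvability [12]. Choose $\theta>0$ with $(1-\theta)\eta>C$, put $b=\lceil\theta L\rceil$, and take $\gamma<c/3$.

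Write $B=A_{b,L}$. Then
$$Y=BA_{0,b}f+BV+\nu',$$
where $\nu'$ comes from the faults after layer $b$. Given the wiring, let $p'$ be the law of $\nu'$, and let $Q$ be the law of $BU+\nu'$ with $U$ independent and uniform. The law $Q$ is invariant under translations by the image of $B$. It agrees with $p'$ on unions of cosets of that image.

Let $p_0$ be the restriction of $p'$ to the points $y\in\mathcal Y$ with
$$p'(y)\le2^{-(C-\gamma)N},\qquad Q(y)\ge2^{-(C+2\gamma)N}.$$
Restricting to $\mathcal Y$ removes mass $o(1)$, and so does the first condition, by Lemma 5. The points of $\mathcal Y$ violating the second condition form a union of cosets. By (7), their mass is w.h.p. at most $2^{-\gamma N}$. So the mass of $p_0$ tends to 1 in probability.

With sums over $y$ restricted to the support of $Q$, put
$$P(y)=\sum_v\mu_1(v)p_0(y+Bv),\qquad g(d)=\sum_y\frac{p_0(y)p_0(y+Bd)}{Q(y)}.$$
The function $g$ is independent of the first $b$ layers, and $g\le2^{3\gamma N}$. Its average is at most 1, because $2^{-N}\sum_dp_0(y+Bd)\le Q(y)$.

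By the invariance of $Q$, the sum $\sum P^2/Q$ equals the double sum in Lemma 6. Hence
$$\mathbb E\sum_y\frac{(P-Q)^2}{Q}=\mathbb E\sum_y\frac{P^2}Q-2\,\mathbb E\sum_yP+1\to0.\tag{10}$$
By the Cauchy–Schwarz inequality, the law of $BV+\nu'$ approaches $Q$ in total variation. Adding $BA_{0,b}f$ does not change its distance from $Q$. Thus we have

LEMMA 7. *If $\eta>C$, then $\max_{f\in\mathbb F_2^n}\|P_f-Q\|\to0$ in probability.*

## 9. Joint independence of the outputs.

Let $\tau<\tau'<\min(\eta,T)$, so that $C(\tau')=\tau'$. We bound a collision probability, as in the leftover hash lemma [13]. Apply Lemma 6 with $b=L-1$, and fix $\delta\le1/40$ with $\delta^3<c$. Write $A=A_L$. We treat separately the colliding pairs $v,v'$ whose sum is $\delta$-balanced and those whose sum is not.

For balanced sums, use
$$g(d)=2^M\,\mathbb P(Ad=0)\,\mathbf 1\{|\beta(d)|\le\delta\}=(1+\beta(d)^s)^M\,\mathbf 1\{|\beta(d)|\le\delta\}.$$
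Then $g\le e^{\delta^3N}$. The average of $g$ is at most $1+o(1)$, by (9) with $t=|\beta(U)|$. By Lemma 6, the colliding pairs with balanced sum have expected $\mu_1\otimes\mu_1$-mass at most $(1+o(1))2^{-M}$.

For the other pairs, enlarge the last layer to $M'=\lfloor\tau'N\rfloor$ organs. Let $A''$ be the added rows and let $A'$ be the enlarged matrix. By Hoeffding's inequality there is $c'>0$ such that at most $2^{M'-M-c'N}$ vectors of length $M'-M$ have $|\beta|\ge\delta^s/2$.

Call $v$ *light* if
$$\mu\{v':A'v'=A'v\}\le2^{-(\tau'-c'/2)N}.$$
We claim that $V$ is light w.h.p. In the enlarged net, $p(\nu)$ is at least the product of the probabilities of the observed values of $A'V$ and of $Z_L$. The latter probability is $2^{-o(N)}$ w.h.p., since $Z_L$ has entropy $M'h(\varepsilon)=o(N)$. The claim now follows from Lemma 5.

Given the original wiring, call $v$ *good* if it is light with probability at least $3/4$ over $A''$. Let $\mu_2$ be the restriction of $\mu_1$ to good vectors. By Markov's inequality, its mass tends to 1 in probability.

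Fix $v$, and let $v'$ be good with $Av'=Av$ and $|\beta(v+v')|>\delta$. For large $N$, with probability at least $1/2$ over $A''$, the vector $v'$ is light and $|\beta(A''(v+v'))|\ge\delta^s/2$. For each fixed $A''$, these conditions leave at most $2^{M'-M-c'N}$ values of $A'v'$. Each such value carries mass at most $2^{-(\tau'-c'/2)N}$. Averaging over $A''$ gives
$$\mu_2\{v':Av'=Av,\ |\beta(v+v')|>\delta\}\le2\cdot2^{-M-c'N/2}.$$

So the image $P$ of $\mu_2$ under $A$ satisfies $\mathbb E\,2^M\sum P^2\le1+o(1)$. As in (10), the law of $AV$ approaches the uniform law $\mathcal U$ on $\mathbb F_2^M$. Given the wiring, $Y$ is $AV$ plus an independent vector, so its law is at least as close to $\mathcal U$.

Conversely, if $\tau>\min(\eta,T)$, then $\min(\eta,C)<\tau$. By Lemma 5, $P_f$ is then concentrated on a set of $o(2^M)$ points. We have proved

LEMMA 8. *In probability and uniformly in $f$, the distance $\|P_f-\mathcal U\|$ tends to 0 if $\tau<\min(\eta,T)$, and to 1 if $\tau>\min(\eta,T)$.*

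Finally, let $f$ be uniform on any set $F$, and consider any rule for recovering it. Each output is assigned to one pattern. Apart from the events $|Z|>2w$ and $p(\nu)>2^{-(\kappa-\gamma)N}$, the probability of success is therefore at most
$$|\mathcal Y|\,2^{-(\kappa-\gamma)N}/|F|.$$
If $|F|\ge2^{RN}$ with $R>0$ and $R+\eta>C$, then $R+\kappa>C$. By (7), the bound tends to 0 for small $\gamma$.

Together with Lemmas 3, 7 and 8, this gives the main result.

THEOREM. *Let $s\ge3$ be odd, let Assumptions 1 and 2 hold, and let $C=C(\tau)$ and $T$ be given by (2).*

(I) *If $F$ satisfies Assumption 3 and $R+\eta<C$, a uniformly chosen pattern of $F$ is recovered exactly from the output and the wiring w.h.p. Under Assumption 3(a), this holds for all patterns simultaneously.*

(II) *Let $R>0$ and $R+\eta>C$. The probability of recovering a uniformly chosen pattern tends to 0 for every rule and every space of at least $2^{RN}$ patterns, even one chosen after the wiring.*

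(III) *If $\eta>C$, then $\max_{f,f'\in\mathbb F_2^n}\|P_f-P_{f'}\|\to0$ in probability.*

(IV) *If $\tau<\min(\eta,T)$, then $\max_f\|P_f-\mathcal U\|\to0$ in probability. Hence, given any category, the $M$ outputs jointly approach independent fair bits in total variation. If $\tau>\min(\eta,T)$, then $\min_f\|P_f-\mathcal U\|\to1$ in probability.*

## 10. On the tolerable number of faults.

An observer who knows the wiring can simulate additional faults. So (I) persists for all smaller $\varepsilon$, including $0$. Likewise (II), (III) and the first half of (IV) persist for all larger $\varepsilon\le1/2$.

Suppose that the whole last layer is read, that Assumption 3 holds, and that $R<C(1)$. The critical fault probability is then
$$\varepsilon_*\sim\frac{C(1)-R}{\sigma L\log_2L}.$$
For the size proposed in [1, section 9], with $N$ proportional to $n$ and $L\approx\log n/\log s$, this has order $1/(\log n\,\log\log n)$. The net thus tolerates of order $n/\log\log n$ faults in each presentation of a pattern. A theory of perfect organs applies only while no fault occurs, that is, for $\varepsilon=o(1/(n\log n))$.

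If $0<\eta<C(1)-R$, both properties sought in [1] hold in one noisy net. The full output determines the pattern. At the same time, any preassigned fraction $\tau<\min(\eta,T)$ of the outputs is jointly independent, where [1] treats a fixed number of them. No condition on the categories is needed for the latter, since the faults supply the entropy.

Three limitations remain. The outputs in (IV) have the same limiting law for every category, so recognition must use the joint output, and we make no claim for the product rule of [1, section 1]. The rule of section 5 is an exhaustive search. The cases of equality in the theorem are not treated.
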